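# Optimal Option Grounding with Successor Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Describing a skill by its successor features makes it portable, but in each new environment the description must be turned back into ground options. A Markov option cannot remember where it started, so different start states can call for different options. Existing grounding algorithms may return one option per state. We determine how many are needed. For a fixed number $d\ge2$ of features, effective horizon $H$ and normalised matching error $\epsilon$, the worst-case number is
$$\tilde\Theta\Big(\big(\sqrt H/\epsilon^{2}\big)^{d-1}\Big).$$
Every finite MDP has a library of this size that grounds all abstract successor options at all states, and the number of states enters only through one logarithmic factor. Conversely, a single abstract option can require this many ground options. The same bounds give the number of stationary policies needed to solve a constrained MDP from every initial state and for every budget. The library comes from a new family of near-optimal policies whose sensitivity to the reward is only polylogarithmic in the horizon. Libraries of maximum-entropy policies can need $\Omega(H^{d-1})$ members.

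## 1 Introduction

Reinforcement learning agents can plan over long horizons by composing options [Sutton et al., 1999], and they gain most when options can be reused across environments. Han and Tschiatschek [2022] proposed to transfer an option through its successor features (SF) [Dayan, 1993; Barreto et al., 2017]. An abstract option is a vector in $\mathbb R^d$, and it is *grounded* by finding options whose SF match that vector.

The difficulty is that an option must work from many start states. Their algorithm IRL-naive solves one linear program (LP) per state. Their algorithm IRL-batch shares an option among a batch of states and splits the batch when sharing fails. It solves far fewer LPs in their experiments, but comes with no bound on the number of batches.

In this paper we ask: how many ground options does grounding require? For maximising one reward, a single policy is optimal from every state. Feature matching behaves differently. Consider a corridor of length about $H$ and the abstract option "leave quickly, by either end with equal probability". From any one site this is easy: toss a coin and walk. However, a Markov option that is undecided at many neighbouring sites performs a random walk among them and wastes time. It can serve only about $\sqrt H$ sites, so about $\sqrt H$ options are needed.

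Concretely, we show that one factor of $\sqrt H/\epsilon^2$ for each feature after the first is necessary, and that it suffices in every MDP. We first construct a library that grounds all abstract options at once, from $\tilde O(\epsilon^{-(d-1)})$ ordinary planning problems and linear algebra (Theorems 1 and 2). We then apply it to constrained MDPs (Corollary 3). Finally, we prove a matching lower bound (Theorem 4) and show that maximum-entropy policies cannot attain the optimal dependence on the horizon (Proposition 5). All proofs are in the appendix.

## 2 Background

**Markov Decision Processes (MDP).** We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, known transition kernel $P$ and discount factor $\gamma=1-1/H$, where $H\ge2$. State-action pairs have features $\theta(s,a)\in\mathbb R^d$, with $d\ge2$ and $\|\theta(s,a)\|_1\le1$.

**Options.** As in [Han and Tschiatschek, 2022], every state has a terminate action $a_{\rm T}$. A *Markov option* $o$ is a stationary randomised policy over all actions, including $a_{\rm T}$.

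We view discounting as an independent clock that allows $T$ decisions, where $\Pr(T>i)=\gamma^i$. Thus $\mathbb ET=H$ and $\mathbb ET^2\le2H^2$. An *episode* ends when $a_{\rm T}$ is chosen or the clock runs out.

**Successor Features (SF).** If $k\le\infty$ is the termination time, the normalised SF of $o$ at $s$ is
$$\psi^o_s=\mathbb E_s\Big[(1-\gamma)\sum_{i<k}\gamma^i\theta(S_i,A_i)+\gamma^k\theta(S_k,a_{\rm T})\Big].$$
Equivalently, it is the expected feature of the last state-action pair of the episode. When $\theta(\cdot,a_{\rm T})=0$, this is the usual SF divided by $H$. Nonzero terminal features let extra coordinates record the discounted probability of terminating in each abstract state. The vector then contains both quantities that a successor homomorphism compares.

Let $K_s$ be the set of SF attainable from $s$ by arbitrary history-dependent behaviour. It is a polytope, and each of its points is attained by some Markov option [Altman, 1999].

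**Rewards and Regret.** For $w\in\mathbb R^d$, let $V_w(s)=\max_{x\in K_s}\langle w,x\rangle$. Fix a deterministic stationary policy $\pi^*_w$ that attains this value at every state [Puterman, 1994]. Define the nonnegative gaps
$$\Delta_w(s,a)=V_w(s)-(1-\gamma)\langle w,\theta(s,a)\rangle-\gamma\sum_{s'}P(s'|s,a)V_w(s')\qquad(a\ne a_{\rm T}),$$
and $\Delta_w(s,a_{\rm T})=V_w(s)-\langle w,\theta(s,a_{\rm T})\rangle$. They are at most $2\|w\|_\infty$. The *regret* $\rho^o_w(s)=V_w(s)-\langle w,\psi^o_s\rangle$ satisfies
$$\rho^o_w(s)=\mathbb E_s\sum_{\text{episode}}\Delta_w(S_i,A_i),\qquad|\rho^o_w(s)-\rho^o_{w'}(s)|\le2\|w-w'\|_\infty.\tag{1}$$
The identity follows by telescoping. The inequality holds because $K_s$ lies in the unit $\ell_1$ ball.

We write $W=\{w:\|w\|_\infty=1\}$. Measures are row vectors, and vector inequalities are coordinatewise. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. A tilde hides logarithmic factors and factors depending only on $d$.

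## 3 Grounding with Option Libraries

In this section, we first state the bound on the number of ground options. We then describe the construction and apply it to constrained tasks.

### 3.1 Complete Option Libraries

**Definition 3.1 (Grounding, Complete Library).** An abstract successor option is a vector $x\in\mathbb R^d$, with initiation set $\{s:x\in K_s\}$. A Markov option $o$ *$\epsilon$-grounds* $x$ at $s$ if $\|\psi_s^o-x\|_1\le\epsilon$. A set of Markov options is an *$\epsilon$-complete library at $s$* if every $x\in K_s$ is $\epsilon$-grounded at $s$ by one of its members.

Throughout, $\epsilon\in(0,1)$ and $\ell=\log(dH/\epsilon)$.

**Theorem 1.** *For every MDP, every distribution $\nu$ on $\mathcal S$ and every $\delta\in(0,1)$, there is a library of at most*
$$(d\ell)^{Cd}\,\Big(\frac{\sqrt H}{\epsilon^2}\Big)^{d-1}\,\big\lceil\log_2(1/\delta)\big\rceil\tag{2}$$
*Markov options that is $\epsilon$-complete on a set of states of $\nu$-measure at least $1-\delta$. In particular, taking $\nu$ uniform and $\delta=1/(2|\mathcal S|)$ gives a library that is $\epsilon$-complete at every state.*

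For fixed $\delta$, the bound depends on neither $|\mathcal S|$ nor $|\mathcal A|$. The library is also independent of the abstract options to be transferred. Once its SF have been computed, grounding any abstract option at any state is a nearest-neighbour query.

### 3.2 Constructing the Library

We look for policies $\pi_w$ that are nearly optimal for $w\in W$ and change slowly with $w$. Averaging the optimal policies of nearby rewards with fixed weights fails: in the corridor, the average of "go left" and "go right" is a random walk. Instead, we weight each policy at each state by a visitation measure that grows exponentially with the regret accumulated on the way there. These weights make the blend unlikely to linger where it loses value.

Let $\epsilon_0=\epsilon/(10(d+1))$, and let $C_0$ be a large absolute constant. For a *scale* $r\in[\epsilon_0,3]$, put
$$\Lambda=C_0d\ell,\qquad n=\lceil C_0d^3\ell/r\rceil,\qquad\kappa=\frac n{4d(d+1)},\qquad U=W\cap\tfrac1n\mathbb Z^d,\qquad m=|U|.$$
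We call the points of $U$ *anchors*. For an anchor $u$ and $j\in\{0,\dots,d\}$, round each coordinate of $nu$ down to the nearest integer congruent to $j$ modulo $d+1$, and divide by $n$. Call the result $b_j(u)$. Then $\|b_j(u)-u\|_\infty\le d/n$.

> **Algorithm 1: Option family at scale $r$**
>
> **Input:** an MDP and a distribution $\nu$ with full support.
>
> 1. For each anchor $u$, let $P_u$ be the transition matrix of $\pi_u^*$, with zero rows where $\pi_u^*$ terminates. Set
> $$c_u(s)=\kappa\sum_{j=0}^d\Delta_{b_j(u)}(s,\pi_u^*(s)),\qquad M_u(s,s')=\gamma e^{c_u(s)}P_u(s,s'),\qquad G_u=\sum_{i\ge0}M_u^i.$$
> 2. Set $\bar G=\frac1m\sum_uG_u$, then $\sigma=\nu\sum_{i\ge0}\big(\bar G/(4H)\big)^i$ and $\mu_u=\sigma G_u$.
> 3. For $w\in\mathbb R^d$, define
> $$\pi_w(a|s)\ \propto\ \sum_{u\in U}e^{-\Lambda n\|w-u\|_\infty}\,\mu_u(s)\,\mathbb 1[\pi_u^*(s)=a].$$
> 4. For $t\in[0,1]$, let $q(t)=e^{\Lambda(1-2t)}$. At each step, the option $o(w,t)$ terminates with probability $1-e^{-q(t)}$ and otherwise follows $\pi_w$.

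**Theorem 2.** *The series in Algorithm 1 converge, and the following hold.*

1. *For all $w,w',s,a$, we have $\pi_{w'}(a|s)\le e^{2\Lambda n\|w-w'\|_\infty}\pi_w(a|s)$, where $2\Lambda n=O(d^4\ell^2/r)$.*
2. *Outside a set of states of $\nu$-measure at most $r/32$, we have $\rho^{\pi_w}_w(s)\le r/2$ simultaneously for all $w\in W$.*

Theorem 1 follows in three moves. First, a change of $\eta$ in the log-probabilities of the actions changes the SF by only $O(\eta\sqrt H)$. Second, the SF of $o(w,1)$ surround every point lying at depth at least $r$ inside $K_s$, and they shrink almost to a point as $t$ decreases to $0$. By Brouwer's theorem they sweep over everything they surround. Third, a net of the parameters $(w,t)$ turns the family into a finite library.

The construction solves $(d\ell)^{O(d)}\epsilon^{-(d-1)}$ planning problems, one for each $u$ and $b_j(u)$ at each scale. The rest consists of linear systems and policy evaluations.

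### 3.3 Transfer to Constrained Tasks

A constrained MDP maximises one feature subject to lower bounds on the other $d-1$. Its optimal policy depends on these budgets and on the initial state. The following result needs no terminate action.

**Corollary 3.** *Let an MDP be given, with or without a terminate action, together with $\nu$ and $\delta$. There is a set of stationary policies, of size at most (2), with the following property. For all $s$ in a set of $\nu$-measure at least $1-\delta$ and all $x\in K_s$, some member $\pi$ satisfies $\psi_s^\pi\ge x-\epsilon\mathbf 1$.*

Thus, with $k$ constraints, $\tilde O((\sqrt H/\epsilon^2)^k)$ stationary policies contain an $\epsilon$-feasible and $\epsilon$-optimal policy for every initial state and every feasible budget.

## 4 Limits of Option Grounding

The next theorem matches Theorem 1 and Corollary 3 in both $H$ and $\epsilon$. It needs only one abstract option.

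**Theorem 4.** *Let $d\ge2$, $H\ge40d$ and $\epsilon\le1/(16000d^2)$. There is an MDP with $(H/\epsilon)^{O(d)}$ states, at most three actions per state and zero terminal features, a set $I$ of states, and a vector $\bar\psi\in\bigcap_{s\in I}K_s$, with the following property. Every Markov option satisfies $\psi_s^o\ge\bar\psi-\epsilon\mathbf 1$ on at most a fraction*
$$\Big(\frac{Cd^5\epsilon^2\log(1/\epsilon)}{\sqrt H}\Big)^{d-1}$$
*of the states $s\in I$.*

Hence $\tilde\Omega((\sqrt H/\epsilon^2)^{d-1})$ options are needed to $\epsilon$-ground $\bar\psi$ on even half of $I$. Each LP of IRL-batch yields one Markov option, so this also bounds its number of LPs, whatever clustering rule it uses.

The dependence on $H$ is caused by the Markov property. By (1) and separation, the SF of the optimal policies for an $\epsilon/2$-net of $W$ have a convex hull that is $\epsilon$-dense in every $K_s$. An agent that draws one of these policies at initiation and remembers its draw therefore needs no dependence on $H$.

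The usual smooth family for feature matching consists of the *soft-optimal* policies [Ziebart, 2010]. These are $\pi(a|s)\propto e^{Q(s,a)}$, where
$$Q(s,a)=\langle w,\theta(s,a)\rangle+\gamma\sum_{s'}P(s'|s,a)\log\sum_{a'}e^{Q(s',a')}.$$
Here $w\in\mathbb R^d$ is arbitrary and absorbs the temperature. This family can require twice the optimal exponent of $H$.

**Proposition 5.** *Let $H\ge2$ be an integer and $\epsilon\le1/(16d^2)$. There is a two-action MDP without termination, a set $I$ of states, and a vector $\bar\psi\in\bigcap_{s\in I}K_s$, such that every soft-optimal policy satisfies $\psi_s^\pi\ge\bar\psi-\epsilon\mathbf 1$ on at most a fraction $(5/H)^{d-1}$ of $I$.*

## 5 Related Work

The grounding problem is due to Han and Tschiatschek [2022]. They also observed that a batched LP can match the target on average while missing it from individual start states. Cipollone et al. [2025] realise abstract actions by solving constrained MDPs.

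**Feature matching.** From a fixed initial distribution, one can match features by a mixture of policies [Abbeel and Ng, 2004] or by one stationary policy [Syed et al., 2008]. Successor feature sets [Brantley et al., 2021] handle all start states and targets, but their matching policy keeps a changing target vector in memory. Bagatella et al. [2026] show that the continuum of soft-optimal policies contains near-optimal Markov policies for general utilities. Our results count the Markov policies required, and show that a different family is needed to attain that count.

**Policy sets.** Approximate Pareto sets [Papadimitriou and Yannakakis, 2000; Chatterjee et al., 2006] and policy space compression [Mutti et al., 2022] concern a fixed initial distribution. In that setting, $O(1/\epsilon)^d$ policies cover all SF by a volume argument. Haviv [1996] showed that optimal constrained policies can violate Bellman's principle. Corollary 3 and Theorem 4 measure the cost of this failure for discounted problems.

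**Techniques.** Converting a sum of visitation measures into a stationary policy is classical [Altman, 1999]. Our blend is inspired by density functions in nonlinear control [Rantzer, 2001], which were used to blend controllers by Rantzer and Ceragioli [2001]. The bound on $G_u$ is a version of Khas'minskii's lemma [1959], and the shifted grids $b_j$ are a standard device [Chan, 1998]. Corollary 3 uses the Gale–Nikaido–Debreu fixed-point argument. Lemma A.2 is a one-dimensional relative of the Carne–Varopoulos bound [Carne, 1985]. We prove each of these in the form used.

## 6 Conclusion

We determined the worst-case number of Markov options needed to ground abstract successor options, and the corresponding number of stationary policies for constrained MDPs. For fixed $d$, the bounds agree up to logarithmic factors in both the horizon and the accuracy. They leave open the factor $(d\ell)^{O(d)}$, and whether the factor $\log|\mathcal S|$ is needed when every state must be served. The construction assumes known dynamics.

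## A Appendix

### A.1 Sensitivity of the Option Family

Fix a scale $r$. For parameters $z=(w,t)$, write $\psi_s^z$ and $\rho^z_v$ for the SF and regret of $o(w,t)$. Put
$$L=2\Lambda n\sqrt H,\qquad D(z,z')=L\|w-w'\|_\infty+4\Lambda|t-t'|,\qquad\ell_1=\log(100H^2/\epsilon_0^2)=O(\ell).$$

**Lemma A.1.** *Suppose the policies $\pi_w$ satisfy part 1 of Theorem 2. Then, for every state $s$ and every $v\in W$,*
$$\|\psi_s^z-\psi_s^{z'}\|_1\le9D(z,z'),\qquad\Big|\log\frac{r+\rho_v^z(s)}{r+\rho_v^{z'}(s)}\Big|\le\ell_1D(z,z').$$
*Also, $\|\psi_s^{\pi_w}-\psi_s^{\pi_{w'}}\|_1\le9L\|w-w'\|_\infty$.*

*Proof.* By subdividing, we may assume that $z$ and $z'$ differ only in $w$ or only in $t$, and that $p=1/D(z,z')\ge2$. We first show that the change from $z$ to $z'$ has a likelihood ratio $\mathcal L$ with $\mathbb E_z\mathcal L^p\le2$.

*Step 1: Changing $w$.* The log-likelihood ratio of one decision lies in $[-\eta,\eta]$, where $\eta=2\Lambda n\|w-w'\|_\infty=1/(p\sqrt H)$. Its conditional mean is nonpositive, by Jensen's inequality. Conditioning on $T$ and applying Hoeffding's lemma at each decision gives
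$$\mathbb E_z\mathcal L^p\le\mathbb Ee^{Tp^2\eta^2/2}=\mathbb Ee^{T/(2H)}=\frac{1/H}{e^{-1/(2H)}-\gamma}\le2.$$
The same argument applies to the policies $\pi_w$ themselves.

*Step 2: Changing $t$.* Generate $o(w,t)$ by running $\pi_w$ and forcing termination at step $\lfloor E\rfloor$, where $E$ is an independent exponential variable of rate $q(t)$. Only the law of $E$ changes. The ratio $\lambda=q(t')/q(t)$ satisfies $|\log\lambda|=1/(2p)$, and
$$\mathbb E_z\mathcal L^p=\frac{\lambda^p}{1+p(\lambda-1)}\le2.$$
Indeed, if $\lambda>1$ this is at most $e^{1/2}$. If $\lambda<1$, the numerator is at most $1$ and the denominator is at least $1/2$.

*Step 3: Change of measure.* For a positive function $X$ of the episode, Hölder's inequality gives
$$\mathbb E_{z'}X\le(\mathbb E_zX)^{1-2/p}(\mathbb E_zX^2)^{1/p}(\mathbb E_z\mathcal L^p)^{1/p}.$$
Hence
$$\log\frac{\mathbb E_{z'}X}{\mathbb E_zX}\le D(z,z')\log\frac{2\,\mathbb E_zX^2}{(\mathbb E_zX)^2},$$
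and likewise with $z$ and $z'$ exchanged.

For the bounds on the SF, take $X=2+\langle v,\theta(\text{last pair})\rangle\in[1,3]$. Then $|\mathbb E_zX-\mathbb E_{z'}X|\le3D\log18\le9D$, and we maximise over $v\in W$. For the bound on the regret, take $X=r+\sum_{\text{episode}}\Delta_v$. Then $\epsilon_0\le X\le5T$, so $\mathbb EX^2\le50H^2$. ∎

### A.2 Proof for Theorem 2

*Step 1: The visitation measures are finite and comparable.*

Let $g=\sum_i(\gamma P_u)^ic_u$. Since $\pi_u^*$ has zero regret for $u$, (1) gives
$$0\le c_u\le g=\kappa\sum_j\rho^{\pi_u^*}_{b_j(u)}\le\kappa(d+1)\frac{2d}n=\frac12.$$
Put $y=1+2g$, so that $1\le y\le2$. Using $\gamma P_ug=g-c_u$, we obtain
$$\gamma P_uy\le y-2c_u-\tfrac1H\le e^{-c_u}y-\tfrac1H.$$
Thus $M_uy\le y-1/H$. Telescoping shows that $G_u$ converges and has row sums at most $2H$.

The matrix $\bar G/(4H)$ therefore has row sums at most $1/2$. So $\sigma$ is well defined, with $\sigma\ge\nu$, total mass at most $2$, and $\sigma\bar G\le4H\sigma$. It follows that
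$$\sigma\le\mu_u\le4Hm\,\sigma,\qquad\mu_u(\mathcal S)\le4H,\qquad\mu_uM_u=\mu_u-\sigma.\tag{3}$$
In particular, $\pi_w$ is well defined. Passing from $w$ to $w'$ changes both its numerator and its normaliser by a factor of at most $e^{\Lambda n\|w-w'\|_\infty}$. This proves part 1.

*Step 2: Nearby anchors share a reference reward.*

Fix $w\in W$, and let $U_w=\{u\in U:\|u-w\|_\infty<1/n\}$. This set contains an anchor within $1/(2n)$ of $w$. For $u\in U_w$, each $nu_i$ equals $\lfloor nw_i\rfloor$ or $\lfloor nw_i\rfloor+1$.

Choose a residue $j$ modulo $d+1$ that differs from all $d$ numbers $\lfloor nw_i\rfloor+1$. Then $b=b_j(u)$ is the same for all $u\in U_w$, and $\|b-w\|_\infty\le(d+1)/n$. Moreover,
$$\kappa\Delta_b(s,\pi_u^*(s))\le c_u(s)\le\tfrac12\qquad\text{for all }u\in U_w.\tag{4}$$

*Step 3: A blend of nearby anchors rarely has large regret.*

Let $\hat\pi$ be defined like $\pi_w$, but with the sum restricted to $U_w$. Normalise the weights $e^{-\Lambda n\|w-u\|_\infty}$ on $U_w$ to a probability vector $(\lambda_u)$, and set $\mu=\sum_u\lambda_u\mu_u$. Then
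$$\mu(s)\hat\pi(a|s)=\sum_u\lambda_u\mu_u(s)\mathbb 1[\pi_u^*(s)=a].$$
Define
$$\hat M(s,s')=\gamma\sum_{a\ne a_{\rm T}}\hat\pi(a|s)e^{\kappa\Delta_b(s,a)}P(s'|s,a).$$
By (4) and (3),
$$\mu\hat M\le\sum_u\lambda_u\mu_uM_u=\mu-\sigma.$$
Telescoping gives $\sigma\sum_i\hat M^i\le\mu$.

Let $X$ be the sum of $\Delta_b$ over an episode of $\hat\pi$. Let $X_i$ be the sum over the decisions before step $i$. Then
$$(\hat M^i\mathbf 1)(s)=\mathbb E_s\big[e^{\kappa X_i};\ \text{the episode reaches step }i\big].$$
By (4), the last decision adds at most $1/2$ to $\kappa X$. Hence $\mathbb E_se^{\kappa X}\le e^{1/2}\sum_i(\hat M^i\mathbf 1)(s)$. Using Jensen's inequality, (1) and $\nu\le\sigma$, we get
$$\sum_s\nu(s)e^{\kappa\rho_b^{\hat\pi}(s)}\le e^{1/2}\mu(\mathcal S)\le7H.$$
So $\rho_b^{\hat\pi}(s)\le r/8$ outside a set of $\nu$-measure at most $7He^{-\kappa r/8}$.

*Step 4: Distant anchors are negligible.*

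At each step, $\pi_w$ samples an anchor and plays its action. Conditionally on sampling from $U_w$, it acts as $\hat\pi$. By (3), it samples outside $U_w$ with probability at most
$$\frac{m\,e^{-\Lambda}\,4Hm\,\sigma(s)}{e^{-\Lambda/2}\sigma(s)}=4Hm^2e^{-\Lambda/2}.$$
An episode has at most $H$ decisions in expectation. Coupling the two policies gives $\|\psi_s^{\pi_w}-\psi_s^{\hat\pi}\|_1\le8H^2m^2e^{-\Lambda/2}$. Together with (1),
$$\rho_w^{\pi_w}(s)\le\rho_b^{\hat\pi}(s)+\frac{2(d+1)}n+8H^2m^2e^{-\Lambda/2}.$$

*Step 5: The bound holds for all rewards at once.*

Let $W'\subset W$ be an $\ell_\infty$-net of radius $r/(8(2+9L))$, of size at most $2d(CL/r)^{d-1}$. The quantities $\log m$, $\log|W'|$ and $\log(H/\epsilon_0)$ are all $O(d(\ell+\log C_0))$, with an implied constant independent of $C_0$. On the other hand, $\Lambda=C_0d\ell$ and $\kappa r\ge C_0d\ell/8$. A sufficiently large absolute constant $C_0$ therefore ensures
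$$\frac{2(d+1)}n\le\frac r8,\qquad8H^2m^2e^{-\Lambda/2}\le\frac{\epsilon_0}8,\qquad7H|W'|e^{-\kappa r/8}\le\frac r{32}.\tag{5}$$
By a union bound, outside a set of $\nu$-measure at most $r/32$ we have $\rho_w^{\pi_w}(s)\le3r/8$ for all $w\in W'$. By (1) and Lemma A.1, the map $w\mapsto\rho_w^{\pi_w}(s)$ is $(2+9L)$-Lipschitz on $W$. The bound thus extends to all of $W$, with $r/2$ in place of $3r/8$. ∎

### A.3 Proof for Theorem 1

*Step 1: It suffices to serve half of the start states.*

Suppose we can always build a library that is $\epsilon$-complete on half of the mass of $\nu$. We then condition $\nu$ on the remaining states and repeat. After $\lceil\log_2(1/\delta)\rceil$ rounds, the remaining mass is at most $\delta$.

For one round, run Algorithm 1 with the average of $\nu$ and the uniform distribution, at each scale $r=2^i\epsilon_0\le3$ with $i\ge0$. Call a state *good* if it satisfies part 2 of Theorem 2 at every scale. Since $\sum_rr/32<1/4$, the good states have $\nu$-measure at least $1/2$.

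By coupling and (5), $\|\psi_s^{(w,1)}-\psi_s^{\pi_w}\|_1\le2He^{-\Lambda}\le r/4$. Also, $o(w,0)$ terminates at once except with probability at most $e^{-\Lambda}$. So, at a good state and for all $w\in W$,
$$\rho_w^{(w,1)}(s)\le\tfrac34r,\qquad\|\psi_s^{(w,0)}-\theta(s,a_{\rm T})\|_1\le\epsilon_0.\tag{6}$$

*Step 2: The library and its size.*

Put $\zeta=(d+1)\epsilon_0=\epsilon/10$. At scale $r$, let
$$D_r=\frac{\zeta}{2(d+4)r\ell_1},\qquad\text{so that }\ell_1D_r\le\tfrac12.$$
The parameter space $W\times[0,1]$ is a union of $2d$ boxes of dimension $d$. In each box, cut every free coordinate of $w$ into $\lceil4L/D_r\rceil$ equal intervals, and cut $t$ into $\lceil8\Lambda/D_r\rceil$ equal intervals. The resulting closed *cells* have $D$-diameter at most $D_r$.

Let $\Sigma_r$ be the union of the boundaries of the cells. It contains $W\times\{0,1\}$. The library consists of the options $o(z)$ for $z$ in a $D$-net of $\Sigma_r$ of radius $\epsilon/25$, over all scales $r$.

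Within one box, $\Sigma_r$ consists of two kinds of slices:

- $O(dL/D_r)$ slices with a coordinate of $w$ fixed, each with a net of size $(CL/\epsilon)^{d-2}\,C\Lambda/\epsilon$;
- $O(\Lambda/D_r)$ slices with $t$ fixed, each with a net of size $(CL/\epsilon)^{d-1}$.

We have $L=O(d^4\ell^2\sqrt H/r)$ and $\Lambda/D_r=O(d^2\ell^2r/\epsilon)$. So scale $r$ contributes at most
$$(d\ell)^{O(d)}\Big(\frac{\sqrt H}{r\epsilon}\Big)^{d-1}\frac r\epsilon\ \le\ (d\ell)^{O(d)}\Big(\frac{\sqrt H}{\epsilon^2}\Big)^{d-1}$$
options, where we used $d\ge2$ and $r\ge\epsilon_0$. There are $O(\ell)$ scales, which gives (2).

*Step 3: The family surrounds the target.*

Fix a good state $s$ and $x\in K_s$. Define the depth of $x$ by
$$h=\min_{w\in W}\big(V_w(s)-\langle w,x\rangle\big)\in[0,2],$$
and let $v$ be a minimiser. Work at the scale $r$ with $r\le h+\epsilon_0<2r$. Define
$$F(w,t)=\psi_s^{(w,t)}-x+(1-t)\big(\theta(s,a_{\rm T})-\psi_s^{(w,0)}\big)+\epsilon_0tw.$$
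This map is continuous, and $F(w,0)$ does not depend on $w$. By (6),
$$\|F(z)-(\psi_s^z-x)\|_1\le\zeta,\qquad\langle w,F(w,1)\rangle\ge h-\tfrac34r+\epsilon_0>0.\tag{7}$$

Call a cell *marked* if it contains a zero $z_0$ of $F$. For every $z$ we have $\langle v,\psi_s^z-x\rangle=h-\rho_v^z(s)$. Hence $|h-\rho_v^{z_0}(s)|\le\zeta$, and so $r+\rho_v^{z_0}(s)\le(d+4)r$. For $z$ in the same cell, Lemma A.1 gives
$$|\rho_v^z(s)-\rho_v^{z_0}(s)|\le(d+4)r\,(e^{\ell_1D_r}-1)\le\zeta.$$
Combining these bounds with (7),
$$|\langle v,F(z)\rangle|\le3\zeta\qquad\text{on every marked cell.}\tag{8}$$

*Step 4: Some point of $\Sigma_r$ nearly matches the target.*

Suppose that $\|F\|_1\ge5\zeta$ throughout $\Sigma_r$. Choose a signed coordinate vector $e$ with $\langle v,e\rangle=1$. Choose a continuous $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4\zeta]$ and $0$ on $[5\zeta,\infty)$. Set
$$\tilde F=F+4\zeta\,\chi(\|F\|_1)\,e\quad\text{on marked cells},\qquad\tilde F=F\quad\text{on the other cells}.$$
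The added term vanishes on $\Sigma_r$, so $\tilde F$ is well defined and continuous.

The map $\tilde F$ has no zeros. This is clear on unmarked cells. On a marked cell, if $\|F\|_1\le4\zeta$ then $\langle v,\tilde F\rangle\ge\zeta$ by (8). Otherwise $\|\tilde F\|_1\ge\|F\|_1-4\zeta>0$.

Since $\tilde F(w,0)$ is constant, $\Phi(tw)=\tilde F(w,t)$ defines a continuous map without zeros on $[-1,1]^d$. By Brouwer's theorem, $-\Phi/\|\Phi\|_\infty$ has a fixed point $w$. This point lies in $W$ and satisfies $\langle w,\Phi(w)\rangle<0$. But $\Phi(w)=F(w,1)$, which contradicts (7).

Hence some $z\in\Sigma_r$ has $\|F(z)\|_1<5\zeta$, and so $\|\psi_s^z-x\|_1<6\zeta$. By Lemma A.1, the nearest net point gives a library option with error at most $6\epsilon/10+9\epsilon/25<\epsilon$. ∎

### A.4 Proof for Corollary 3

The proof of Theorem 2 does not require a terminate action. Apply it with $r=\epsilon$, and repeat on the remaining states as in Step 1 of Section A.3. In each round, keep the policies $\pi_w$ for $w$ in a net of $W$ of radius $\epsilon/(18L)$. Their total number is at most (2).

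Let $s$ satisfy part 2 of Theorem 2 in some round, and let $x\in K_s$. For $p$ in the probability simplex, put $w=p/\|p\|_\infty$ and
$$\Phi(p)=\psi_s^{\pi_w}-x+\tfrac\epsilon2\mathbf 1.$$
Since $\|w\|_1\ge1$ and the regret is at most $\epsilon/2$, we have $\langle p,\Phi(p)\rangle\ge0$.

By Brouwer's theorem, some $p$ equals the Euclidean projection of $p-\Phi(p)$ onto the simplex. Then $\langle\Phi(p),p'-p\rangle\ge0$ for every $p'$ in the simplex. Taking $p'$ to be each vertex gives $\Phi(p)\ge0$. By Lemma A.1, moving $w$ to the net costs at most another $\epsilon/2$. ∎

### A.5 Proof for Theorem 4

A *corridor* has sites $0,\dots,N$. At an interior site the agent may move left, move right or terminate. At an end site it may stay or terminate.

Fix a Markov option. Let $R^+(i)$ be the probability that the last decision of an episode started at $i$ is to stay at site $N$. Define $R^-(i)$ in the same way for site $0$.

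**Lemma A.2.** *At most $\sqrt{8H}$ interior sites satisfy both $R^+(i)\ge1/4$ and $R^-(i)\ge1/4$.*

*Proof.* A path from $i$ to $N$ passes through $i+1$. By the strong Markov property, $R^+$ is nondecreasing. Likewise, $R^-$ is nonincreasing. The sites in question therefore form an interval $B$.

Put $a_i=R^+(i+1)-R^+(i)$ and $a_i'=R^-(i)-R^-(i+1)$. These are nonnegative, and $\sum_i(a_i+a_i')\le2$. Let $p_i$ and $q_i$ be the probabilities of moving right and left, so that $p_i+q_i\le1$ and
$$R^\pm(i)=\gamma\big(p_iR^\pm(i+1)+q_iR^\pm(i-1)\big).$$
With $\eta=1/(4H)$, it follows that for $i\in B$,
$$p_ia_i\ge q_ia_{i-1}+\eta,\qquad p_ia_i'\le q_ia_{i-1}'-\eta.$$
In particular $p_i,q_i,a_i,a'_{i-1}>0$. So $\lambda_i=a_i/(a_i+a_i')\in[0,1]$ is defined for $i\in B\cup(B-1)$. For $i\in B$,
$$\lambda_i\ge\frac{q_ia_{i-1}+\eta}{q_i(a_{i-1}+a'_{i-1})}\ge\lambda_{i-1}+\frac\eta{a_{i-1}+a'_{i-1}}.$$
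Summing gives $\sum_{i\in B}(a_{i-1}+a'_{i-1})^{-1}\le1/\eta$. By the Cauchy–Schwarz inequality, $|B|^2\le2/\eta=8H$. ∎

*Step 1: The environment.*

Put $k=d-1$, $\alpha=1600d^2\epsilon\le0.1$ and $N=\lfloor H/(10k)\rfloor$. Then $\gamma^N\ge1-1/(10k)$ and $N-1\ge H/(20d)$. Let $h\ge1$ be the largest integer with $4h2^h\alpha<1$, and put $J=2^h$. By maximality, $1/J\le8\alpha\log_2(1/\alpha)$.

Bisect the interval $[1/2,1]$ recursively to depth $h$. The bisection points are *thresholds*, and the midpoints of the $J$ final intervals are *slopes*. For a slope $\omega$, let $B(\omega)$ be the $h$ thresholds used on the way to its interval. Then $|\omega-b|\ge1/(4J)$ for $b\in B(\omega)$. Two distinct slopes $\omega,\omega'$ lie on opposite sides of some $b\in B(\omega)\cap B(\omega')$.

For each $l\le k$, the MDP contains:

- a *switch* $(l,b)$ for each threshold $b$, with two self-loop actions of features $\pm\frac14(e_l-be_d)$;
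- a corridor $(l,\omega)$ for each slope $\omega$. Staying at an end has feature $\frac14\big(\pm(e_l-\omega e_d)+\alpha e_d\big)$, with the plus sign at site $N$. Moves have zero features.

The set $I$ consists of all tuples $s=(\omega_l,i_l,\xi_l)_{l\le k}$. Here $\omega_l$ is a slope, $i_l$ is an interior site, and $\xi_l\in2\alpha\mathbb Z\cap[0,0.1]$. There are at least $1/(20\alpha)$ choices of each $\xi_l$.

Besides terminating, $s$ has one action, with zero feature. With probability $1/2$ it leads to a private state with a single self-loop of feature $f_s/(4k)$, specified below. Otherwise an index $l$ is drawn uniformly. The agent then goes to site $i_l$ of corridor $(l,\omega_l)$ with probability $0.9$. With probability $0.1$, it goes to the switch $(l,b)$ for a uniform $b\in B(\omega_l)$.

*Step 2: The abstract option.*

For a Markov option and a state $s\in I$, use the following notation:

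- $\frac14y_{l,b}(e_l-be_d)$ is the SF at the switch $(l,b)$, where $|y_{l,b}|\le1$;
- $R_l^\pm$ is $R^\pm(i_l)$ in corridor $(l,\omega_l)$;
- $\tau$ is the probability of not terminating at $s$;
- $\tau'f_s/(4k)$ is the SF at the private state, where $\tau'\in[0,1]$.

Then $\psi_s^o=\frac\gamma{8k}Z$, where $Z=\tau(Y+\tau'f_s)$ and
$$Y=\sum_{l\le k}\Big[0.9(R_l^+-R_l^-)(e_l-\omega_le_d)+0.9\alpha(R_l^++R_l^-)e_d+\frac{0.1}h\sum_{b\in B(\omega_l)}y_{l,b}(e_l-be_d)\Big].$$
Let $Y^*$ be the value of $Y$ when
$$y_{l,b}=\operatorname{sign}(\omega_l-b),\qquad R_l^++R_l^-=1-\frac1{10k},\qquad R_l^+-R_l^-=\xi_l.$$
These values are attainable. At site $i_l$, randomise between walking straight to either end and terminating, which is possible because $\gamma^N\ge1-1/(10k)$. Also, $\|Y^*\|_1\le k/2$.

Set $f_s=2ke_d-Y^*$. All features then have $\ell_1$ norm at most $1$. With $\tau=\tau'=1$, the behaviour just described gives $Z^*=2ke_d$. Hence $\bar\psi=\frac\gamma4e_d$ lies in $K_s$ for every $s\in I$.

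*Step 3: Consequences of serving a start state.*

Say that $o$ *serves* $s$ if $\psi_s^o\ge\bar\psi-\epsilon\mathbf 1$. Since $8k\epsilon/\gamma\le\alpha/(100d)$, this implies
$$Z\ge Z^*-\frac\alpha{100d}\mathbf 1.\tag{9}$$
Let $w=(\omega_1,\dots,\omega_k,1)$, and note that $\langle w,f_s\rangle\ge1$. Define
$$\Gamma=0.9\alpha k+\frac{0.1}h\sum_{l}\sum_{b\in B(\omega_l)}|\omega_l-b|+\langle w,f_s\rangle.$$
Then
$$\begin{aligned}\Gamma-\langle w,Z\rangle={}&0.9\alpha\sum_l\big(1-\tau(R_l^++R_l^-)\big)+(1-\tau\tau')\langle w,f_s\rangle\\&+\frac{0.1}h\sum_l\sum_{b\in B(\omega_l)}\big(|\omega_l-b|-\tau y_{l,b}(\omega_l-b)\big).\end{aligned}$$
Every term on the right is nonnegative. For $Z^*$ the total is $0.09\alpha$, so by (9) the total for $Z$ is at most $0.1\alpha$. Using $4hJ\alpha<1$ for the last conclusion, we obtain
$$R_l^++R_l^-\ge\tfrac89,\qquad1-\tau\le1-\tau\tau'\le0.1\alpha,\qquad y_{l,b}(\omega_l-b)>0\ \text{ for all }b\in B(\omega_l).\tag{10}$$

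Nonnegativity also gives $\langle w,Z-Z^*\rangle\le0.09\alpha$. Together with (9) and $\omega_l\ge1/2$, this yields $|Z_l|\le0.2\alpha$ for $l\le k$. Now $Z_l=\tau Y_l-\tau\tau'Y_l^*$, and $|Y_l|,|Y_l^*|\le1$. Therefore
$$|Y_l-Y_l^*|\le0.4\alpha.\tag{11}$$
Expanding (11) gives $|R_l^+-R_l^-|\le0.1+(0.2+0.04)/0.9<0.37$. With (10), we conclude that
$$R_l^+\ge\tfrac14\quad\text{and}\quad R_l^-\ge\tfrac14.\tag{12}$$

*Step 4: Counting the states served by one option.*

Fix $o$ and $l$, and consider the triples $(\omega_l,i_l,\xi_l)$ that occur in states served by $o$.

- By the sign conditions in (10), there is at most one slope $\omega_l$.
- By (12) and Lemma A.2, there are at most $\sqrt{8H}$ sites $i_l$.
- Given $o$, $\omega_l$ and $i_l$, the number $Y_l$ is fixed. Distinct values of $\xi_l$ change $Y_l^*$ by at least $1.8\alpha$. By (11), there is at most one $\xi_l$.

The fraction of $I$ served by $o$ is therefore at most
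$$\Big(\frac1J\cdot\frac{\sqrt{8H}}{N-1}\cdot20\alpha\Big)^k\le\Big(\frac{Cd^5\epsilon^2\log(1/\epsilon)}{\sqrt H}\Big)^{d-1}.\qquad∎$$

### A.6 Proof for Proposition 5

Put $b_i=\frac12+\frac i{2H}$ for $i=1,\dots,H$. For each $l<d$, the state $(l,i)$ has two actions, with features $\pm\frac12(e_l-b_ie_d)$. Each action leads to an absorbing state in which both actions repeat that feature. A further state $g$ has two self-loops, with features $e_d$ and $0$.

Let $I=\{1,\dots,H\}^{d-1}$. From $(i_l)_{l<d}\in I$, both actions have zero feature and lead uniformly to one of the $d$ states $g,(1,i_1),\dots,(d-1,i_{d-1})$. The target $\bar\psi=\frac\gamma de_d$ is attained by choosing $e_d$ at $g$ and randomising evenly elsewhere.

Consider a soft-optimal policy. Let $p$ be its probability of choosing $e_d$ at $g$, and let $p_l$ be its probability of the plus action at $(l,i_l)$. The vector $Z=d\psi_s^\pi/\gamma$ has coordinates
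$$Z_l=p_l-\tfrac12\quad(l<d),\qquad Z_d=p-\sum_{l<d}b_{i_l}Z_l.$$
If $\psi_s^\pi\ge\bar\psi-\epsilon\mathbf 1$, then $Z\ge e_d-\frac1{8d}\mathbf 1$. This forces $p\ge7/8$ and $b_{i_l}Z_l\le1/8$. Hence $p_l\in[1/4,3/4]$.

The log-odds at $g$ equal $w_d$, so $w_d\ge\log3$. The log-odds at $(l,i)$ equal $H(w_l-b_iw_d)$, and they decrease by $w_d/2$ when $i$ increases by one. They therefore lie in $[-\log3,\log3]$ for at most five values of $i$. The policy serves at most $5^{d-1}$ of the $H^{d-1}$ start states. ∎
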